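# Characterizing generalized derivatives of set-valued maps in Banach spaces: The exact range of the tangential and normal approaches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang characterized the generalized derivatives of a set-valued map between Euclidean spaces by its graphical derivatives, convexified or not, and by its coderivative. We extend the tangential characterization, including its convexified form, to all Banach spaces by using tangent sets drawn from a countable family. The proof rests on a variational principle that requires no smoothness of the space. A second characterization uses the weak graphical derivative, and is valid if and only if the range space is reflexive. With values in the bidual, it is valid if and only if the range space is Asplund. A third characterization, by coderivatives, holds for Asplund range spaces, and for other range spaces no notion of coderivative can make it hold. In all three characterizations the domain is an arbitrary Banach space. Exact formulas for the Lipschitz modulus follow.

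## 1. Introduction

A set-valued map $S:X\rightrightarrows Y$ associates a subset $S(x)$ of $Y$ with each $x\in X$. Typically $x$ is a parameter and $S(x)$ is the feasible set or the solution set of a problem. The Aubin property bounds the speed at which $S(x)$ moves with $x$. The generalized derivatives of Pang [19] also describe the directions in which it moves.

In control and in the calculus of variations, $X$ and $Y$ are function spaces. We ask for which spaces the generalized derivatives can be read from the tangents and normals to the graph $\operatorname{gph}S=\{(x,y)\mid y\in S(x)\}$.

All spaces are real Banach spaces. We write $\mathbb B$ for the closed unit ball, $\mathbb B_r(z)=z+r\mathbb B$, and $d(A,B)=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$. Points of $X\times Y$ are written $z=(x,y)$. Given a reference point $\bar z=(\bar x,\bar y)\in\operatorname{gph}S$, we put
$$\Omega_r:=\operatorname{gph}S\cap\mathbb B_r(\bar z),$$
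and call $S$ *locally closed* at $\bar z$ if $\Omega_r$ is closed for some $r>0$.

**Definition 1.1.** (Prefans) A map $H:X\rightrightarrows Y$ is a *prefan* if its values are nonempty and convex, $H(tp)=tH(p)$ for all $t>0$, and
$$\|H\|^+:=\sup\{\|q\|\mid q\in H(p),\ \|p\|\le1\}<\infty .$$
Unlike [20], we do not require compact values. We use the abbreviations
$$K(p):=-H(-p),\qquad L_p:=\{p\}\times K(p).$$

**Definition 1.2.** [19] (Generalized derivatives) A prefan $H$ is a *generalized derivative* of $S$ at $\bar z$, or $S$ is *pseudo strictly $H$-differentiable* there, if each $\delta>0$ admits neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with
$$S(x)\cap V\subset S(x')+H(x-x')+\delta\|x-x'\|\mathbb B\quad\text{for all }x,x'\in U.$$
The *Lipschitz modulus* $\operatorname{lip}S(\bar z)$ is the infimum of the $\kappa\ge0$ for which $p\mapsto\kappa\|p\|\mathbb B$ is a generalized derivative. The *Aubin property* means that this modulus is finite.

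**Definition 1.3.** (Tangent sets and graphical derivatives) Following Cârjă, Necula and Vrabie [3], a bounded set $L$ is *tangent* to a set $C$ at $z\in C$ if
$$\liminf_{t\searrow0}\,t^{-1}d(z+tL,C)=0.$$
The vectors $v$ for which $\{v\}$ is tangent form the *tangent cone* $T_C(z)$. The *graphical derivative* $DS(z):X\rightrightarrows Y$ is the map with graph $T_{\operatorname{gph}S}(z)$.

Pang's main result [20, Theorem 2.2] extends the Aubin criterion of [7]. It concerns the condition that every $\delta>0$ admits $r>0$ with
$$DS(z)(p)\cap[K(p)+\delta\mathbb B]\ne\emptyset\quad\text{for all }z\in\Omega_r\text{ and }\|p\|=1.\tag{1.1}$$
For locally closed $S$, this condition is sufficient for a prefan $H$ to be a generalized derivative. It is shown to be necessary when $Y$ is finite dimensional. When both spaces are Euclidean, the tangent cone may be replaced by its closed convex hull, and a generalized Mordukhovich criterion follows [20, Theorem 5.4].

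In infinite dimensions, the literature deals mostly with the Aubin property, or equivalently with metric regularity. The tangential estimates are known not to be exact there [14, Example 5.17]. Frankowska's contingent variation gives an exact criterion [11, 15], but it records only the size of the increments in $Y$. Exact coderivative criteria are known when both spaces are Asplund [18, Theorems 4.7 and 4.10], and when $Y$ is finite dimensional [16].

The closest results on convexification concern a single tangent direction. Borwein and Strojwas [2] obtained the Clarke tangent cone as a lower limit of convexified weak tangent cones in reflexive spaces, and Jourani and Zakaryan [17] related such formulas to the Asplund property.

### 1.1. Contributions of this paper

Our first characterization, Theorem 2.2, extends both forms of Pang's criterion to all Banach spaces. The unconvexified form is closely related to known viability results and multidirectional mean value inequalities [3, 4, 12]. The new part is the convexified form. It is valid in every Banach space, provided that the tangent sets come from a countable family.

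We then determine exactly when the criterion can be expressed through a single derivative that does not depend on $H$. For every nonzero Banach space $X$, the answer is as follows.

| Derivative used | It characterizes the generalized derivatives if and only if | Result |
|---|---|---|
| graphical derivative | $\dim Y<\infty$ | Theorem 3.2(c) |
| weak graphical derivative | $Y$ is reflexive | Theorem 3.2(b) |
| bidual graphical derivative | $Y$ is Asplund | Theorem 3.2(a) |
| a suitably chosen coderivative | $Y$ is Asplund | Theorem 5.2 |

The "if" part of the first row is Pang's. The "only if" part of the last row excludes every possible definition of a coderivative.

Theorem 5.6 extends Pang's point-based normal cone criterion to all Banach spaces $Y$. That theorem keeps $X$ finite dimensional and requires $H(\mathbb B)$ to be relatively compact. Section 6 gives formulas for the Lipschitz modulus and a calculus rule.

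### 1.2. Preliminaries and notation

Products carry the sum norm, so their duals carry the maximum norm. Bounded sets are understood to be nonempty. For such a set $L$ we write
$$\|L\|=\sup_{v\in L}\|v\|,\qquad \sigma_L(a)=\sup_{v\in L}\langle a,v\rangle .$$
We use the following standard facts.

- **(F1)** A space $Y$ is Asplund if and only if each separable subspace has a separable dual. This holds if and only if each bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter [5, Section I.5]. Reflexive spaces and finite products of Asplund spaces are Asplund.
- **(F2)** The dual ball of an Asplund space is weak\* sequentially compact [6, Chapter XIII].
- **(F3)** The unit ball of a nonreflexive space contains a decreasing sequence of nonempty closed convex sets with empty intersection (Šmulian; see [8, Section V.6]).

## 2. A first characterization: Convexifying tangent sets

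The following assumption is shared by most of our results.

**Assumption 2.1.** The spaces $X$ and $Y$ are nonzero Banach spaces, $S:X\rightrightarrows Y$ is locally closed at $\bar z\in\operatorname{gph}S$, and $H:X\rightrightarrows Y$ is a prefan.

Radii $r$ will always be taken small enough for $\Omega_r$ to be closed.

**Theorem 2.2.** (Generalized Aubin criterion in Banach spaces) *Under Assumption 2.1, the following are equivalent.*

- **(1)** *$H$ is a generalized derivative of $S$ at $\bar z$.*
- **(2)** *For every $\delta>0$ there is $r>0$ such that $\{p\}\times[K(p)+\delta\mathbb B]$ is tangent to $\operatorname{gph}S$ at $z$ whenever $z\in\Omega_r$ and $\|p\|=1$.*
- **(2′)** *For every $\delta>0$ there is $r>0$ such that each unit vector $p$ admits a countable family $\mathcal L$ of bounded subsets of $X\times Y$ with the following property. For each $z\in\Omega_r$ and each $a\in(X\times Y)^*$ with $\|a\|\le1$, some $L\in\mathcal L$ is tangent to $\operatorname{gph}S$ at $z$ and satisfies*
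$$\sigma_L(a)\le\sigma_{L_p}(a)+\delta .$$

Condition (2′) is a convexified condition because the tangent set may change with $a$. No common bound on the members of $\mathcal L$ is required. Example 4.3 shows that countability cannot be dropped. The form of the condition resembles Blackwell's half-space condition for approachability [1].

We first settle the two easy implications.

*Proof.* **[Theorem 2.2, (1)⇒(2)⇒(2′)]** Put $x'=x+tp$ in Definition 1.2. If (1) holds, then every $\delta>0$ admits $r>0$ such that
$$S(x+tp)\cap\big(y+t[K(p)+\delta\mathbb B]\big)\ne\emptyset\quad\text{for }z\in\Omega_r,\ \|p\|=1,\ 0<t\le r.\tag{2.1}$$
This gives (2). To pass from (2) to (2′), let $\mathcal L$ consist of the single set in (2). ∎

The remaining implication needs three lemmas. The first replaces the Euclidean projections used in [7, 20]. Its proof combines the Baire category method of Deville, Godefroy and Zizler with the renorming device of adding the square of a convex function [5].

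**Lemma 2.3.** (A variational principle for countably many bounded sets) *Let $W$ be a Banach space, $E\subset W$ be closed and bounded, $f\in W^*$, and $M_1,M_2,\dots\subset W$ be bounded. Let $P\subset W^*$ be convex and weak\* compact, with $\rho\mathbb B\subset P$ for some $\rho>0$.*

*For each $\eta>0$, there are a Lipschitz convex function $\psi:W\to\mathbb R$ with $|\psi-\sigma_P|\le\eta$, a minimizer $w$ of $f+\psi$ on $E$, and $b\in P$ such that*
$$\limsup_{t\searrow0}\ \sup_{v\in M_n}\frac{\psi(w+tv)-\psi(w)}t\le\sigma_{M_n}(b)\quad\text{for all }n.\tag{2.2}$$

*Proof.* Let $\mathcal F$ be the set of convex functions $\psi:W\to\mathbb R$ for which $\psi-\sigma_P$ is bounded. It is a complete metric space under the uniform distance, and its members are continuous.

The conjugate $\psi^*$ of any $\psi\in\mathcal F$ is bounded on $P$ and equals $+\infty$ elsewhere. Hence the sets
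$$\partial_\epsilon\psi(w)=\{b\mid\psi(w)+\psi^*(b)-\langle b,w\rangle\le\epsilon\},\qquad\epsilon\ge0,$$
are nonempty subsets of $P$, and $\psi$ is $\|P\|$-Lipschitz. Conversely, by the Fenchel–Moreau theorem, every bounded convex weak\* lower semicontinuous function on $P$, extended by $+\infty$, is the conjugate of a member of $\mathcal F$.

**Step 1: Generic smoothness.** Let $\mathcal G_{n,m}$ be the set of $\psi\in\mathcal F$ for which there is $\epsilon>0$ with
$$|\sigma_{M_n}(b)-\sigma_{M_n}(b')|\le1/m\quad\text{for all }w\in W\text{ and }b,b'\in\partial_\epsilon\psi(w).$$
This set is open, since $\|\phi-\psi\|_\infty\le\epsilon/3$ implies $\partial_{\epsilon/3}\phi(w)\subset\partial_\epsilon\psi(w)$.

To prove density, let $h=\sigma_{M_n}+\|P\|\|M_n\|$. On $P$ this function is nonnegative, bounded, convex and weak\* lower semicontinuous. Given $\psi\in\mathcal F$ and $\mu>0$, define $\phi\in\mathcal F$ by $\phi^*=\psi^*+\mu h^2$ on $P$. Then $\|\phi-\psi\|_\infty\le\mu\sup_Ph^2$.

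For $b,b'\in P$ we have
$$h\Big(\frac{b+b'}2\Big)^2\le\frac{h(b)^2+h(b')^2}2-\frac{(h(b)-h(b'))^2}4 .$$
If $b,b'\in\partial_\epsilon\phi(w)$, it follows that
$$0\le\phi(w)+\phi^*\Big(\frac{b+b'}2\Big)-\Big\langle\frac{b+b'}2,w\Big\rangle\le\epsilon-\frac\mu4(h(b)-h(b'))^2 .$$
The choice $\epsilon=\mu/(4m^2)$ shows that $\phi\in\mathcal G_{n,m}$. Since $\mu$ is arbitrary, $\mathcal G_{n,m}$ is dense.

**Step 2: Generic attainment.** Let $\mathcal A_m$ be the set of $\psi\in\mathcal F$ such that, for some $\epsilon>0$, the set of $\epsilon$-minimizers of $f+\psi$ on $E$ has diameter at most $1/m$. The same $\epsilon/3$ argument shows that $\mathcal A_m$ is open.

Given $\psi\in\mathcal F$ and $\mu\in(0,1)$, put $\epsilon=\mu\rho/(4m)$. Let $w_1$ be an $\epsilon$-minimizer of $g=f+(1-\mu)\psi$ on $E$, and set
$$\phi=(1-\mu)\psi+\mu\,\sigma_P(\cdot-w_1).$$
Then $\phi\in\mathcal F$ and $\|\phi-\psi\|_\infty\le\mu(\|\psi-\sigma_P\|_\infty+\|P\|\|E\|)$. Every $\epsilon$-minimizer $w$ of $f+\phi$ satisfies
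$$g(w)+\mu\rho\|w-w_1\|\le g(w_1)+\epsilon\le g(w)+2\epsilon .$$
So $\|w-w_1\|\le1/(2m)$, and $\phi\in\mathcal A_m$. Thus $\mathcal A_m$ is dense.

**Step 3: Conclusion.** By Baire's theorem, some $\psi$ within distance $\eta$ of $\sigma_P$ belongs to all the sets $\mathcal G_{n,m}$ and $\mathcal A_m$. Minimizing sequences of $f+\psi$ on $E$ are then Cauchy, so there is a minimizer $w$. Choose $b\in\partial_0\psi(w)$.

Let $v\in M_n$, $t>0$ and $b'\in\partial_0\psi(w+tv)$. Then $b'\in\partial_\epsilon\psi(w)$ for $\epsilon=2t\|P\|\|M_n\|$. Since $\psi\in\mathcal G_{n,m}$, we obtain, for all small $t$ and uniformly in $v\in M_n$,
$$\psi(w+tv)-\psi(w)\le t\langle b',v\rangle\le t\,\sigma_{M_n}(b')\le t\,[\sigma_{M_n}(b)+1/m].$$
As $m$ is arbitrary, (2.2) follows. ∎

**Lemma 2.4.** (Estimate from countably many tangent sets) *Let $Z$ be a Banach space and $z_0\in C\subset Z$, with $C\cap\mathbb B_r(z_0)$ closed. Let $L_0\subset Z$ be bounded and convex, let $\delta>0$, and let $\mathcal L$ be a countable family of bounded subsets of $Z$.*

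*Suppose that for each $z\in C\cap\mathbb B_r(z_0)$ and each $a\in Z^*$ with $\|a\|\le1$, some $L\in\mathcal L$ is tangent to $C$ at $z$ and satisfies $\sigma_L(a)\le\sigma_{L_0}(a)+\delta$. Then*
$$d(z_0+\tau L_0,C)\le\delta\tau\quad\text{whenever }0<\tau<r/(\|L_0\|+\delta).\tag{2.3}$$

*Proof.* We may assume that $z_0=0$. Fix $\tau$, and take any $\epsilon>0$ with $\tau(\|L_0\|+\delta+\epsilon)+2\epsilon<r$. In $W=\mathbb R\times Z$, put
$$E=[0,\tau]\times(C\cap r\mathbb B),\qquad f(s,z)=-(\delta+2\epsilon)s,$$
$$P=\{(\lambda,a)\mid\|a\|\le1,\ -\|L_0\|-\epsilon\le\lambda\le\epsilon-\sigma_{L_0}(a)\}.$$
The set $P$ is convex, weak\* compact, and a norm neighborhood of $0$. For $s\ge0$, the convexity of $L_0$ gives
$$\sigma_P(s,z)=\epsilon s+\sup_{\|a\|\le1}[\langle a,z\rangle-s\sigma_{L_0}(a)]=\epsilon s+d(z,sL_0).$$

Apply Lemma 2.3 with $\eta=\epsilon$ to the sets $\{1\}\times L$, $L\in\mathcal L$. We obtain $\psi$, a minimizer $(s,z)$, and $b=(\lambda,a)\in P$. Comparison with $(0,0)\in E$ yields
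$$d(z,sL_0)\le(\delta+\epsilon)s+2\epsilon .\tag{2.4}$$
In particular $\|z\|<r$.

Suppose that $s<\tau$, and let $L$ be the set that the hypothesis provides for $z$ and $a$. There are $t_k\searrow0$, $v_k\in L$ and $z_k\in C$ with $z_k=z+t_kv_k+o(t_k)$. For large $k$ we have $(s+t_k,z_k)\in E$. Minimality, the Lipschitz continuity of $\psi$ and (2.2) give
$$0\le-(\delta+2\epsilon)+\lambda+\sigma_L(a)\le-(\delta+2\epsilon)+\epsilon+\delta<0 .$$
This is impossible, so $s=\tau$. Now (2.4) gives (2.3) on letting $\epsilon\searrow0$. ∎

The last lemma is the usual Lyusternik–Graves iteration, as in Step 2 of [20, Lemma 2.3].

**Lemma 2.5.** (Removing the error in $X$) *Let Assumption 2.1 hold. Suppose that every $\delta>0$ admits $\rho>0$ with*
$$d(z+\tau L_p,\operatorname{gph}S)\le\delta\tau\quad\text{for }z\in\Omega_\rho,\ \|p\|=1,\ 0<\tau\le\rho .$$
*Then $H$ is a generalized derivative of $S$ at $\bar z$.*

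*Proof.* Fix $\delta\in(0,1/2]$, and take $\rho$ corresponding to $\delta/2$, with $\Omega_\rho$ closed. For $z\in\Omega_\rho$ and $\|p\|\le\rho$, there is $z^+\in\operatorname{gph}S$ with
$$\|x^+-x-p\|\le\delta\|p\|\quad\text{and}\quad y^+-y\in K(p)+\delta\|p\|\mathbb B .$$
In particular $\|z^+-z\|\le\kappa\|p\|$, where $\kappa=\|H\|^++2$.

Let $z_0\in\operatorname{gph}S$ and $x'\in X$ satisfy $\|z_0-\bar z\|+2\kappa\|x'-x_0\|\le\rho$. Define $z_{k+1}=z_k^+$, using the vector $p_k=x'-x_k$. By induction, $\|p_k\|\le\delta^k\|p_0\|$ and $z_k\in\Omega_\rho$. The sequence converges to a point $(x',y')\in\Omega_\rho$ with
$$y'-y_0\in K(p_0)+(1+2\kappa)\delta\|p_0\|\mathbb B .$$
Thus $y_0\in S(x')+H(x_0-x')+(1+2\kappa)\delta\|x_0-x'\|\mathbb B$. Since $\delta$ can be arbitrarily small, the lemma follows. ∎

*Proof.* **[Theorem 2.2, (2′)⇒(1)]** Let $\delta$ and $r$ be as in (2′). For $z_0\in\Omega_{r/2}$ and $\|p\|=1$, apply Lemma 2.4 on $\mathbb B_{r/2}(z_0)$ with $L_0=L_p$. This gives
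$$d(z_0+\tau L_p,\operatorname{gph}S)\le\delta\tau\quad\text{for }0<\tau<\frac r{2(1+\|H\|^++\delta)} .$$
The range of $\tau$ depends on neither $p$ nor $\mathcal L$, so Lemma 2.5 applies. ∎

Condition (1.1) implies (2), and the two are equivalent when $\dim Y<\infty$, by compactness. Pang's convexified criterion is the finite dimensional case of the next result.

**Corollary 2.6.** (Convexified tangent cones in separable spaces) *Let Assumption 2.1 hold with $X$ and $Y$ separable. Suppose that every $\delta>0$ admits $r>0$ such that $\operatorname{cl}\operatorname{co}T_{\operatorname{gph}S}(z)$ meets $\{p\}\times[K(p)+\delta\mathbb B]$ for all $z\in\Omega_r$ and $\|p\|=1$. Then $H$ is a generalized derivative of $S$ at $\bar z$.*

*Proof.* Let $\mathcal L$ be a countable cover of $X\times Y$ by balls of radius $\delta$. Given $z$, $p$ and $\|a\|\le1$, some $v\in T_{\operatorname{gph}S}(z)$ satisfies $\langle a,v\rangle\le\sigma_{L_p}(a)+2\delta$. A ball $L\in\mathcal L$ containing $v$ is tangent at $z$, and $\sigma_L(a)\le\sigma_{L_p}(a)+4\delta$. So (2′) holds. ∎

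## 3. A second characterization: Weak graphical derivatives

We now return from tangent sets to tangent vectors, which are taken as weak limits.

**Definition 3.1.** (Bidual and weak graphical derivatives) For $z\in\operatorname{gph}S$ and $p\in X$, let $D_bS(z)(p)\subset Y^{**}$ be the set of weak\* limits of bounded nets $(q_\alpha)$ in $Y$ such that
$$y+t_\alpha q_\alpha\in S(x+t_\alpha p_\alpha)$$
for some positive $t_\alpha\to0$ and some $p_\alpha\to p$ in norm. We also put $D_wS(z)(p):=D_bS(z)(p)\cap Y$.

For maps $G(z):X\rightrightarrows Y^{**}$, consider the condition that every $\delta>0$ admits $r>0$ with
$$G(z)(p)\cap\operatorname{cl}^*[K(p)+\delta\mathbb B]\ne\emptyset\quad\text{for all }z\in\Omega_r\text{ and }\|p\|=1.\tag{3.1}$$
Here $\operatorname{cl}^*$ is the weak\* closure in $Y^{**}$. If $G(z)$ has values in $Y$, the closure can be omitted, because $\delta$ is arbitrary and the weak and norm closures of a convex set agree.

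We call a derivative *exact on $(X,Y)$* if, for all $S$, $\bar z$ and $H$ as in Assumption 2.1, it satisfies this condition precisely when $H$ is a generalized derivative of $S$ at $\bar z$.

**Theorem 3.2.** (Exact range of the tangential approach) *Let $X$ and $Y$ be nonzero Banach spaces.*

- **(a)** *$D_bS$ is exact on $(X,Y)$ if and only if $Y$ is Asplund.*
- **(b)** *$D_wS$ is exact on $(X,Y)$ if and only if $Y$ is reflexive.*
- **(c)** *$DS$ is exact on $(X,Y)$ if and only if $Y$ is finite dimensional.*

*Each statement remains true when the values of the derivative are replaced by their closed convex hulls. If $X$ is separable or Asplund, each remains true when the graph of the derivative is replaced by its closed convex hull. In (a), closures use the weak\* topology on $Y^{**}$.*

The difficulty is that the bound on $(q_\alpha)$ may vary arbitrarily with $z$, and that $X$ has no smoothness. The next lemma deals with both points. Its second step is a separable reduction in the spirit of Fabian [9].

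**Lemma 3.3.** (Estimate with an Asplund factor) *Let $Z=Z_1\times Z_2$, where $Z_1$ is a Banach space and $Z_2$ is Asplund, and let $U\subset Z_1$ be countable. Let $C$, $z_0$, $r$, $L_0$ and $\delta$ be as in the first paragraph of Lemma 2.4.*

*Suppose that for each $z\in C\cap\mathbb B_r(z_0)$ and each $a\in Z^*$ with $\|a\|\le1$, there are $u\in U$, $t_k\searrow0$ and a bounded sequence $v_k=(p_k,q_k)$ with*
$$z+t_kv_k\in C,\qquad\|p_k-u\|<\delta,\qquad\langle a,v_k\rangle\le\sigma_{L_0}(a)+\delta .\tag{3.2}$$
*Then (2.3) holds with $8\delta$ in place of $\delta$.*

*Proof.* **Step 1: If $Z_2^*$ is separable, then (2.3) holds with $4\delta$.** Let $\mathcal L$ consist of the nonempty sets
$$L=\mathbb B_\delta(u)\times\{q\in M\mathbb B\mid\langle b,q\rangle\le c\},$$
where $u\in U$, $M\in\mathbb N$, $c\in\mathbb Q$, and $b$ runs through a countable dense subset of $Z_2^*$.

Given $z$ and $a=(a_1,a_2)$, take the data in (3.2) and put $\beta=\sup_k\langle a_2,q_k\rangle$. Then $\langle a_1,u\rangle+\beta\le\sigma_{L_0}(a)+2\delta$. Choose the parameters so that
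$$M\ge\sup_k\|q_k\|,\qquad M\|b-a_2\|\le\delta/3,\qquad\beta+\delta/3\le c\le\beta+2\delta/3 .$$
The corresponding set $L$ contains every $v_k$, so it is tangent to $C$ at $z$. Moreover,
$$\sigma_L(a)\le\langle a_1,u\rangle+\delta+c+\delta/3\le\sigma_{L_0}(a)+4\delta .$$
Lemma 2.4 now applies.

**Step 2: Constructing a separable subspace.** Enumerate as $O_1,O_2,\dots$ the open sets
$$\{(p,q)\mid\|p-u\|<\delta,\ \|q\|<M\},\qquad u\in U,\ M\in\mathbb N .$$
A *pattern* is a finite list of pairs $(n_i,\tau_i)$, with $n_i\in\mathbb N$ and $\tau_i$ a positive rational. There are countably many patterns. A *witness* for a pattern at $z\in Z$ consists of points $c_i\in C$, numbers $t_i\in(0,\tau_i)$, convex weights $\lambda_i$ and a point $\ell\in L_0$ such that
$$\frac{c_i-z}{t_i}\in O_{n_i}\text{ for all }i,\qquad\Big\|\sum_i\lambda_i\frac{c_i-z}{t_i}-\ell\Big\|<2\delta .\tag{3.3}$$
A witness at $z$ is also a witness at all points near $z$.

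We build increasing closed separable subspaces $Z^j=Z_1^j\times Z_2^j$, each with a countable dense subset $D^j$. Let $Z^0$ contain $z_0$, $U\times\{0\}$ and a point of $L_0$. Given $Z^j$, consider each $e\in D^j$, each rational $\rho>0$ and each pattern. If the pattern has a single witness valid on all of $\mathbb B_\rho(e)$, select one, and put its points $c_i$ and $\ell$ into $Z^{j+1}$.

Let $Z'=Z_1'\times Z_2'$ be the closure of $\bigcup_jZ^j$, and put $C'=C\cap Z'$ and $L_0'=L_0\cap Z'$. Suppose that a pattern has a witness at $z\in Z'$. That witness is valid on one of the balls $\mathbb B_\rho(e)$ containing $z$. So the pattern also has a witness at $z$ with $c_i\in C'$ and $\ell\in L_0'$.

**Step 3: The hypothesis holds for $Z'$, $C'$ and $L_0'$, with $2\delta$ in place of $\delta$.** Suppose that it fails for some $z\in C'\cap\mathbb B_r(z_0)$ and some $a\in(Z')^*$ with $\|a\|\le1$. Then each $n$ admits a rational $\epsilon_n>0$ such that
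$$\langle a,v\rangle>\sigma_{L_0'}(a)+2\delta\quad\text{whenever }v\in O_n,\ 0<t<\epsilon_n,\ z+tv\in C'.\tag{3.4}$$

Let $Q\subset Z$ be the set of all $v$ such that $v\in O_n$ and $z+tv\in C$ for some $n$ and some $t\in(0,\epsilon_n)$. By (3.2), $\inf_{v\in Q}\langle b,v\rangle\le\sigma_{L_0}(b)+\delta$ for all $b\in Z^*$ with $\|b\|\le1$. The separation theorem gives $d(\operatorname{co}Q,L_0)\le\delta$.

Hence some pattern of the form $(n_i,\epsilon_{n_i})_i$ has a witness at $z$. By Step 2 it has one with $c_i\in C'$ and $\ell\in L_0'$. For this witness, (3.4) gives
$$\Big\langle a,\sum_i\lambda_i\frac{c_i-z}{t_i}-\ell\Big\rangle>2\delta,$$
which contradicts (3.3). This proves the claim of Step 3.

By (F1), $(Z_2')^*$ is separable. Applying Step 1 in $Z'$ with $2\delta$ completes the proof. ∎

If $q\in D_bS(z)(p')$ and $y^*\in Y^*$, then the defining net contains terms $t_k\searrow0$, $p_k$ and $q_k$ with
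$$z+t_k(p_k,q_k)\in\operatorname{gph}S,\quad p_k\to p',\quad\sup_k\|q_k\|<\infty,\quad\langle y^*,q_k\rangle\to\langle q,y^*\rangle .\tag{3.5}$$
This allows us to test one functional at a time.

**Lemma 3.4.** (Scalar test) *Let Assumption 2.1 hold with $Y$ Asplund. Suppose that every $\delta>0$ admits $r>0$ such that, for all $z\in\Omega_r$, $\|p\|=1$ and $\|y^*\|\le1$, there are $p'\in X$ and $q\in D_bS(z)(p')$ with*
$$\|p'-p\|<\delta\quad\text{and}\quad\langle q,y^*\rangle<\sigma_{K(p)}(y^*)+\delta .$$
*Then $H$ is a generalized derivative of $S$ at $\bar z$.*

*Proof.* Let $a=(x^*,y^*)$ have norm at most $1$. For large $k$, the sequences in (3.5) satisfy $\|p_k-p\|<\delta$ and $\langle a,(p_k,q_k)\rangle\le\sigma_{L_p}(a)+2\delta$. So for each $z_0\in\Omega_{r/2}$, Lemma 3.3 applies on $\mathbb B_{r/2}(z_0)$ with $Z_1=X$, $Z_2=Y$, $U=\{p\}$, $L_0=L_p$ and $2\delta$. Since $\|L_p\|\le1+\|H\|^+$, the hypothesis of Lemma 2.5 holds. ∎

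*Proof.* **[Theorem 3.2]** The "only if" statements, in all their variants, are proved in Examples 4.1 and 4.2. We have $D_wS=D_bS$ if $Y$ is reflexive, and $DS=D_bS$ if $\dim Y<\infty$. It therefore suffices to treat $D_bS$ with $Y$ Asplund.

Let $H$ be a generalized derivative. By (2.1), there are $q_t\in K(p)+\delta\mathbb B$ with $y+tq_t\in S(x+tp)$ for small $t>0$. A weak\* cluster point of $q_t$ as $t\searrow0$ gives (3.1) for $D_bS$, and so for both of its convexifications.

Conversely, let (3.1) hold for $D_bS$ or for the map with convexified values. For $\|y^*\|\le1$, some $q\in D_bS(z)(p)$ then satisfies $\langle q,y^*\rangle<\sigma_{K(p)}(y^*)+2\delta$. Lemma 3.4 shows that $H$ is a generalized derivative.

Finally, let (3.1) hold for the convexified graph. For $a=(x^*,y^*)$ with $\|a\|\le1$, some $(p',q)$ in the graph of $D_bS(z)$ satisfies
$$\langle x^*,p'\rangle+\langle q,y^*\rangle<\sigma_{L_p}(a)+2\delta .$$
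If $X$ is separable, take $Z_1=X$, $Z_2=Y$, and $U$ countable and dense in $X$. If $X$ is Asplund, take $Z_1=U=\{0\}$ and $Z_2=X\times Y$. In either case (3.5) gives (3.2) with $L_0=L_p$ and $2\delta$. Lemmas 3.3 and 2.5 finish the proof as before. ∎

## 4. Examples

The examples in this section show that the hypotheses on the spaces are needed. The first adapts the use of rough convex functions in Fabian and Mordukhovich [10].

**Example 4.1.** (Range spaces that are not Asplund) Let $Y$ fail to be Asplund. By (F1), there are $\epsilon>0$ and a nonempty subset $A$ of the unit ball of $Y^*$ such that every nonempty relatively weak\* open subset of $A$ has diameter greater than $6\epsilon$. Put $g(y)=\sup_{a\in A}\langle a,y\rangle$.

We claim that for each $y\in Y$, each $t>0$ and each finite set $F\subset Y^*$, there is $w\in\mathbb B$ annihilated by $F$ with
$$g(y+tw)\ge g(y)+\epsilon t .$$
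To see this, consider the slice $\Sigma=\{a\in A\mid\langle a,y\rangle>g(y)-\epsilon t\}$. Suppose that all its points are within $2\epsilon$ of $\operatorname{span}F$. Then finitely many closed balls of radius $3\epsilon$ cover $\Sigma$. Take a minimal such cover, and remove from $\Sigma$ all the balls but one. Closed balls are weak\* closed, so what remains is a nonempty relatively weak\* open subset of $A$ of diameter at most $6\epsilon$. This is impossible.

So some $a\in\Sigma$ has $d(a,\operatorname{span}F)>2\epsilon$. This distance is the norm of $a$ on the common kernel of $F$. Hence there is $w\in\mathbb B$ in that kernel with $\langle a,w\rangle>2\epsilon$, which proves the claim.

Now define the closed-graph map
$$S_1(x):=\{y\mid g(y)\ge\|x\|\}.$$
By the claim, for each $z\in\operatorname{gph}S_1$, each $p\in X$ and each finite $F\subset Y^*$, there is $q\in Y$ with
$$z+(p,q)\in\operatorname{gph}S_1,\qquad\|q\|\le\|p\|/\epsilon,\qquad\langle y^*,q\rangle=0\text{ for all }y^*\in F.\tag{4.1}$$
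Apply this to $tp$, divide $q$ by $t$, and let $t\searrow0$ while $F$ increases. We obtain $0\in D_wS_1(z)(p)$ for all $z$ and $p$.

Thus the prefan $H\equiv\{0\}$ satisfies (3.1) for $D_bS_1$ and for its convexifications. It is not a generalized derivative at $(0,0)$, because every $y\in S_1(x)$ has $\|y\|\ge\|x\|$.

**Example 4.2.** (Lipschitz maps without tangents) Given $u_0,u_1,\dots$ in the unit ball of $Y$, let $u:[0,\infty)\to Y$ be the piecewise affine path with $u(n)=u_n$. Define
$$\gamma(s)=s\,u(\max\{0,-\log s\})\text{ for }s>0,\qquad\gamma(s)=0\text{ for }s\le0 .$$
This curve is $3$-Lipschitz. Fix a unit vector $e^*\in X^*$ and let $S_2(x)=\{\gamma(\langle e^*,x\rangle)\}$. Then $H(p)=3\|p\|\mathbb B$ is a generalized derivative of $S_2$ at the origin.

If $\langle e^*,p\rangle>0$, each element of $D_wS_2(0,0)(p)$ is a positive multiple of a weak cluster point of $u(s)$ as $s\to\infty$. The same holds for $DS_2(0,0)(p)$ with norm cluster points.

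(a) Let $Y$ be nonreflexive. Take decreasing sets $C_n$ as in (F3), and choose $u_n\in C_n$. Then $u(s)\in C_n$ for $s\ge n$, so there is no weak cluster point.

(b) Let $Y$ be infinite dimensional. By Riesz's lemma, choose $u_n$ with $d(u_n,Y_{n-1})\ge1/2$, where $Y_n=\operatorname{span}\{u_0,\dots,u_n\}$. For $\lambda\in[0,1]$,
$$d\big(\lambda u_n+(1-\lambda)u_{n+1},Y_{n-1}\big)\ge\max\Big\{\frac{1-\lambda}2,\ \frac\lambda2-(1-\lambda)\Big\}\ge\frac18 .$$
A norm cluster point would lie in the closure of $\bigcup_nY_n$ and be at distance at least $1/8$ from every $Y_n$. So there is none.

The graph of $D_wS_2(0,0)$ in case (a), and that of $DS_2(0,0)$ in case (b), therefore lies in the half-space $\{(p,q)\mid\langle e^*,p\rangle\le0\}$. Hence (3.1) fails at $z=\bar z=(0,0)$, with or without convexification.

**Example 4.3.** (Uncountably many tangent vectors) Let $X=\ell_1(I)$ with $I$ uncountable. Put $S_3(x)=Y$ if $\|x\|\ge1$, and $S_3(x)=\emptyset$ otherwise.

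Given $z\in\operatorname{gph}S_3$ and $(p,q)\in X\times Y$, choose $i\in I$ outside the supports of $x$ and $p$. Then $\|x+t(p\pm\|p\|e_i)\|\ge\|x\|$ for $t>0$, so both vectors $(p\pm\|p\|e_i,q)$ are tangent at $z$. Every tangent cone thus has convex hull $X\times Y$. Yet $S_3$ has no generalized derivative at $(\bar x,0)$ when $\|\bar x\|=1$, since it takes empty values arbitrarily near $\bar x$.

So countability is needed in (2′), even for singletons. Also, convexifying the graph in Theorem 3.2 requires some hypothesis on $X$, even for $Y=\mathbb R$.

## 5. A third characterization: The range of the normal cone approach

We recall the usual normal cones, and add a coderivative of Clarke type that is suitable for arbitrary $X$.

**Definition 5.1.** (Normal cones and coderivatives) The *regular normal cone* $\hat N(z)$ at $z\in\operatorname{gph}S$ consists of the $a\in(X\times Y)^*$ with $\langle a,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\operatorname{gph}S$. We write $x^*\in\hat D^*S(z)(y^*)$ if $(x^*,-y^*)\in\hat N(z)$. The *limiting normal cone* $N(\bar z)$ consists of the weak\* limits of sequences $a_k\in\hat N(z_k)$ with $z_k\to\bar z$.

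With $\inf\emptyset=+\infty$, put
$$S^\circ(z;p,y^*):=\inf_{M>0}\ \limsup_{\substack{z'\to z,\ z'\in\operatorname{gph}S\\ t\searrow0}}\ \inf\{\langle y^*,q\rangle\mid\|q\|\le M,\ y'+tq\in S(x'+tp)\},$$
where $z'=z$ is allowed. We then define
$$D_c^*S(z)(y^*):=\{x^*\mid\langle x^*,p\rangle\le S^\circ(z;p,y^*)\text{ for all }p\in X\}.$$

If $S$ is single-valued and locally Lipschitz, $D_c^*S(z)(y^*)$ is the Clarke subdifferential of $\langle y^*,S(\cdot)\rangle$ at $x$.

For maps $\Delta(z):Y^*\rightrightarrows X^*$, consider the condition that every $\delta>0$ admits $r>0$ with
$$\langle x^*,p\rangle\le\sigma_{K(p)}(y^*)+\delta\|y^*\|\quad\text{for }z\in\Omega_r,\ \|p\|=1,\ x^*\in\Delta(z)(y^*).\tag{5.1}$$
This is the neighborhood form of the inequality in [20, Theorem 5.4], with $p$ replaced by $-p$.

**Theorem 5.2.** (Exact range of the coderivative criterion) *For nonzero Banach spaces $X$ and $Y$, the following are equivalent.*

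- **(a)** *$Y$ is Asplund.*
- **(b)** *Under Assumption 2.1, $H$ is a generalized derivative of $S$ at $\bar z$ if and only if condition (5.1) holds for $\Delta=D_c^*S$.*
- **(c)** *To each closed-graph map $S:X\rightrightarrows Y$ one can attach maps $\Delta(z)$, $z\in\operatorname{gph}S$, such that at every $\bar z\in\operatorname{gph}S$ the generalized derivatives are exactly the prefans satisfying condition (5.1).*

*Proof.* **(a)⇒(b).** Let $H$ be a generalized derivative. Then (2.1) gives $S^\circ(z;p,y^*)\le\sigma_{K(p)}(y^*)+\delta\|y^*\|$ for $z\in\Omega_{r/2}$ and $\|p\|=1$. So condition (5.1) holds.

Conversely, let $\delta$ and $r$ be as in (5.1). Fix $z\in\Omega_r$, $\|p\|=1$ and $\|y^*\|\le1$, and put
$$\Gamma=\{(p',\alpha)\in X\times\mathbb R\mid S^\circ(z;p',y^*)\le\alpha\},\qquad\beta=\sigma_{K(p)}(y^*)+\delta .$$
The set $\Gamma$ is a cone containing $\{0\}\times[0,\infty)$.

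It is also convex. Indeed, let $S^\circ(z;p_i,y^*)<\alpha_i$ for $i=1,2$. From any graph point $z'$ near $z$, and for small $t$, we can move in the graph to $z'+t(p_1,q_1)$ and then to $z'+t(p_1+p_2,q_1+q_2)$. Here the $q_i$ are bounded independently of $z'$ and $t$, and $\langle y^*,q_i\rangle<\alpha_i$. Hence $S^\circ(z;p_1+p_2,y^*)\le\alpha_1+\alpha_2$.

We claim that $(p,\beta)\in\operatorname{cl}\Gamma$. Otherwise, separation gives $x^*\in X^*$ and $\mu\ge0$ with
$$\langle x^*,p'\rangle\le\mu\alpha\text{ for all }(p',\alpha)\in\Gamma,\qquad\langle x^*,p\rangle>\mu\beta .$$
If $\mu>0$, then $x^*/\mu\in D_c^*S(z)(y^*)$, which contradicts (5.1). Suppose that $\mu=0$. The value $S^\circ(z;p',0)$ is either $0$ or $+\infty$. When it is $0$, we have $S^\circ(z;p',y^*)<+\infty$, and so $\langle x^*,p'\rangle\le0$. Thus $x^*\in D_c^*S(z)(0)$, and (5.1) gives $\langle x^*,p\rangle\le0$. This is again a contradiction.

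By the claim, there is $p'$ with $\|p'-p\|<\delta$ and $S^\circ(z;p',y^*)<\beta+\delta$. Take $z'=z$ in the definition of $S^\circ$ and pass to a weak\* cluster point. This yields $q\in D_bS(z)(p')$ with $\langle q,y^*\rangle<\sigma_{K(p)}(y^*)+2\delta$. By Lemma 3.4, $H$ is a generalized derivative.

**(b)⇒(c).** Take $\Delta=D_c^*S$.

**(c)⇒(a).** Suppose that $Y$ is not Asplund, and let $\Delta$ be attached to the map $S_1$ of Example 4.1. By (4.1), for each $y^*\in Y^*$ the prefan
$$H_{y^*}(p)=\epsilon^{-1}\|p\|\,(\mathbb B\cap\ker y^*)$$
is a generalized derivative of $S_1$ at every point $z$ of its graph.

Apply (5.1) to $H_{y^*}$ with reference point $z$. For $x^*\in\Delta(z)(y^*)$, we get $\langle x^*,p\rangle\le\delta\|y^*\|$ for all unit $p$ and all $\delta>0$. Hence $\Delta(z)(y^*)\subset\{0\}$ for all $z$ and $y^*$. The prefan $H\equiv\{0\}$ then satisfies (5.1) at the origin, although it is not a generalized derivative there. ∎

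**Remark 5.3.** (Convex-valued graphical derivatives) The same map shows that if $Y$ is not Asplund, no derivative $G$ with weak\* closed convex values in $Y^{**}$ is exact. Indeed, (3.1) for $H_{y^*}$ gives $\inf\{\langle q,y^*\rangle\mid q\in G(z)(p)\}\le0$ for every $y^*$. By separation $0\in G(z)(p)$, so $H\equiv\{0\}$ would satisfy (3.1).

To state the remaining results, put
$$\theta(a):=\sup_{\|p\|=1}\ \inf_{v\in L_p}\langle a,v\rangle,\qquad\text{so that}\quad\theta(x^*,-y^*)=\sup_{\|p\|=1}\big[\langle x^*,p\rangle-\sigma_{K(p)}(y^*)\big].$$
When $X$ is also Asplund, regular normals suffice. For ball-valued $H$, the next proposition is the known neighborhood criterion [18, Theorem 4.7].

**Proposition 5.4.** (Regular normals) *Let Assumption 2.1 hold with $X$ and $Y$ Asplund. The following are equivalent.*

- **(a)** *$H$ is a generalized derivative of $S$ at $\bar z$.*
- **(b)** *Condition (5.1) holds for $\Delta=\hat D^*S$.*
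- **(c)** *Every $\delta>0$ admits $r>0$ such that $\theta\le\delta$ on $\hat N(z)\cap\mathbb B$ for all $z\in\Omega_r$.*

*Proof.* If $a\in\hat N(z)$ and $L$ is a bounded set tangent to $\operatorname{gph}S$ at $z$, then $\inf_{v\in L}\langle a,v\rangle\le0$. So (a) implies (b) by condition (2) of Theorem 2.2. Clearly (b) implies (c).

Assume (c). We verify (3.2) with $Z_1=U=\{0\}$, $Z_2=X\times Y$ and $L_0=L_p$. Let $z\in\Omega_r$ and $\|a\|\le1$. If $-a\in\hat N(z)$, then $0\le\sigma_{L_p}(a)+\delta$, and we take $v_k=0$.

Otherwise, there are $c>0$ and graph points $z_k\to z$, $z_k\ne z$, with $\langle a,z_k-z\rangle\le-c\|z_k-z\|$. Put $t_k=c\|z_k-z\|/\|L_p\|$ and $v_k=(z_k-z)/t_k$. The sequence $(v_k)$ is bounded, and $\langle a,v_k\rangle\le-\|L_p\|\le\sigma_{L_p}(a)$. Lemmas 3.3 and 2.5 give (a). ∎

The prefans $H_{y^*}$ in the proof of Theorem 5.2 are not compact. For compact prefans and finite dimensional $X$, there is a criterion at the point $\bar z$ alone, with no restriction on $Y$. The construction is modeled on Ioffe's approximate normal cone [13].

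**Definition 5.5.** (Normals relative to countable families) Let $\mathcal L$ be a countable family of bounded subsets of $X\times Y$. A functional $a$ with $\|a\|\le1$ is an *$\mathcal L$-normal* at $z$ if $\inf_{v\in L}\langle a,v\rangle\le0$ for each $L\in\mathcal L$ that is tangent to $\operatorname{gph}S$ at $z$. Let $N_{\mathcal L,r}$ be the weak\* closure of the set of $\mathcal L$-normals at points of $\Omega_r$, and put
$$N^\sharp(\bar z):=\bigcap_{\mathcal L,\ r>0}N_{\mathcal L,r}.$$

**Theorem 5.6.** (Point-based criterion for arbitrary range spaces) *Let Assumption 2.1 hold, with $\dim X<\infty$ and $H(\mathbb B)$ relatively compact. Then $H$ is a generalized derivative of $S$ at $\bar z$ if and only if*
$$\inf_{q\in H(p)}\langle y^*,q\rangle\le\langle x^*,p\rangle\quad\text{for all }p\in X\text{ and }(x^*,-y^*)\in N^\sharp(\bar z).\tag{5.2}$$
*If $Y$ is Asplund, $N^\sharp(\bar z)$ may be replaced by the limiting normal cone $N(\bar z)$.*

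*Proof.* Replacing $p$ by $-p$ shows that (5.2) means $\theta\le0$ on $N^\sharp(\bar z)$. The sets $L_p$ with $\|p\|=1$ lie in one compact set. So $\theta$, and each function $a\mapsto\inf_{v\in L_p}\langle a,v\rangle$, is weak\* continuous on bounded sets.

Let $H$ be a generalized derivative. Fix a unit vector $p$ and $\delta>0$. Take $r$ from condition (2) of Theorem 2.2, and let $\mathcal L$ consist of the set in that condition. Every $\mathcal L$-normal $a$ at a point of $\Omega_r$ satisfies $\inf_{v\in L_p}\langle a,v\rangle\le\delta$. By continuity, this inequality holds on $N_{\mathcal L,r}\supset N^\sharp(\bar z)$. Since $p$ and $\delta$ are arbitrary, (5.2) follows.

Conversely, assume (5.2) and let $\delta>0$. The weak\* compact sets $N_{\mathcal L,r}\cap\{\theta\ge\delta\}$ are directed downward and have empty intersection. So $\theta<\delta$ on some $N_{\mathcal L,r}$. We verify (2′) for the family consisting of $\{0\}$ and the sets $mL$, with $m\in\mathbb N$ and $L\in\mathcal L$.

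Let $z\in\Omega_r$ and $\|a\|\le1$. If $-a$ is an $\mathcal L$-normal at $z$, then $0\le\sigma_{L_p}(a)+\delta$, and the set $\{0\}$ works. Otherwise some $L\in\mathcal L$ is tangent at $z$ and has $\sigma_L(a)<0$. Then $mL$ is also tangent, and it works for large $m$. By Theorem 2.2, $H$ is a generalized derivative.

Finally, let $Y$ be Asplund. Weak\* convergent sequences are bounded and $\theta$ is positively homogeneous, so Proposition 5.4(c) implies $\theta\le0$ on $N(\bar z)$. If Proposition 5.4(c) fails, there are $\delta>0$, $z_k\to\bar z$ and $a_k\in\hat N(z_k)\cap\mathbb B$ with $\theta(a_k)>\delta$. By (F2), a subsequence converges weak\* to some $a\in N(\bar z)$, and $\theta(a)\ge\delta$. ∎

For $Y=\mathbb R^m$, the last statement of the theorem is [20, Theorem 5.4].

## 6. Applications

We first return to the Aubin property. For a positively homogeneous map $G$, write $\|G\|^-=\sup_{\|p\|\le1}\inf_{q\in G(p)}\|q\|$. The upper limits below are taken over $z\to\bar z$ in $\operatorname{gph}S$, with $z=\bar z$ allowed, and convex hulls are taken value by value.

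**Corollary 6.1.** (Exact formulas for the Lipschitz modulus) *Let $X$ and $Y$ be nonzero Banach spaces with $Y$ Asplund, and let $S$ be locally closed at $\bar z\in\operatorname{gph}S$. Then*
$$\operatorname{lip}S(\bar z)=\limsup\|D_bS(z)\|^-=\limsup\|\operatorname{cl}^*\operatorname{co}D_bS(z)\|^-=\limsup\|D_c^*S(z)\|^+ .$$
*If $Y$ is reflexive, $D_bS$ can be replaced by $D_wS$.*

*Proof.* For $\kappa\ge0$, the prefan $H(p)=\kappa\|p\|\mathbb B$ is a generalized derivative exactly when $\operatorname{lip}S(\bar z)\le\kappa$. For this prefan, Goldstine's theorem shows that condition (3.1) means $\limsup\|G(z)\|^-\le\kappa$. Condition (5.1) for $D_c^*S$ means $\limsup\|D_c^*S(z)\|^+\le\kappa$. Now apply Theorems 3.2 and 5.2. ∎

The tangential formula of [7] is the case $\dim Y<\infty$. Applied to $S=F^{-1}$, the corollary gives the exact modulus of metric regularity of a locally closed map $F$ from an Asplund space into an arbitrary Banach space.

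Our second application combines several generalized derivatives into a new one. In Euclidean spaces it follows at once from Pang's coderivative criterion. By Theorem 5.2 no such criterion exists for general $Y$, but the rule still holds.

**Corollary 6.2.** (Minimum rule) *Let Assumption 2.1 hold, and let the prefans $H_1,\dots,H_n$ be generalized derivatives of $S$ at $\bar z$. If*
$$\sigma_{H(p)}(y^*)\ge\min_{1\le i\le n}\sigma_{H_i(p)}(y^*)\quad\text{for all }p\in X\text{ and }y^*\in Y^*,$$
*then $H$ is a generalized derivative of $S$ at $\bar z$.*

*Proof.* Given $\delta>0$, choose $r$ so that condition (2) of Theorem 2.2 holds for every $H_i$. For a unit vector $p$, the $n$ sets $\{p\}\times[-H_i(-p)+\delta\mathbb B]$ are tangent to $\operatorname{gph}S$ at all points of $\Omega_r$. By hypothesis, for each $\|a\|\le1$, one of these sets $L$ satisfies $\sigma_L(a)\le\sigma_{L_p}(a)+\delta$. So (2′) holds for $H$. ∎
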